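# Minimum-Variance Multi-State Bounds for Gauss-Markov Errors with an Uncertain Time Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance reported by a Kalman filter can support a safety case only if the filter's noise models bound the actual errors. Consider a stationary first-order Gauss-Markov process (GMP) whose fixed time constant lies somewhere in $[\tau_{\min},\tau_{\max}]$, and let $r=\tau_{\max}/\tau_{\min}$. The tightest stationary one-state bound is known to inflate the variance by $\sqrt r$. We minimize the inflation over all stationary linear models with $n$ states. For every $n$ and $r$, we give an explicit formula that differs from the minimum by at most one. The minimum is $\frac n4(16r)^{1/(2n)}+O(1)$ for fixed $n$, and it tends to $1+\pi^{-1}\ln r$ as $n$ grows. For $r\ge 2\cdot27^{n-1}$ we find the optimal model exactly: it is a sum of $n$ independent GMPs, and its spectrum nowhere exceeds that of the one-state bound. With two states, the minimum is $r^{1/4}$ for all $r\ge9$. We also give discrete-time versions and a non-stationary initialization.

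**Index Terms:** Overbounding, Kalman filtering, colored noise, power spectral density, rational approximation.

## I. Introduction

Navigation systems used in aviation and automated driving must report an error variance that is never smaller than the true one. Their sensor errors are correlated over time, and the correlation is rarely known accurately. A Kalman filter (KF) therefore needs noise models that are conservative for every admissible correlation, but no more conservative than necessary.

Tupysev et al. [3] and Langel et al. [4] obtained such models for a GMP whose time constant lies in an interval. Langel et al. [5], [6] showed that bounding the power spectral density (PSD) of each noise source is enough to bound the KF error covariance. This criterion has since been applied to experimental data [7] and extended to non-stationary sensor errors [8].

The closest work to ours is that of García Crespillo, Joerger and Langel [1], [2]. They minimized the variance of a *first-order* GMP subject to the PSD criterion. The solution has time constant $\sqrt{\tau_{\min}\tau_{\max}}$ and variance inflation $\sqrt r$. They also reduced its initial variance. Higher-order noise models are common, and sums of GMPs are a classical way to imitate $1/f$ noise [9]. To our knowledge, however, the smallest variance of a bounding model has not been determined for any order above one.

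We keep the error class, bounding criterion and cost of [1], and we allow any stationary linear model with $n$ states. Theorem 1 gives the exact optimum for $r\ge2\cdot27^{n-1}$. Theorem 2 gives the minimum inflation to within one for all $n$ and $r$. For the interval $[10,100]$ s used in [1], a second state lowers the inflation from $3.16$ to $1.78$, and no number of states can bring it below $1.73$.

Several of our tools are classical. We use Foster's reactance theorem [10] and a quadrature rule that is a form of Clark's formula [11]. Certifying a one-sided approximation by quadrature is an established method [12]. The extremal property of equally spaced points in Appendix A is of a type known from the theory of $n$-widths [13], [14], and we prove the version that we need.

Section II treats stationary continuous-time models, and Section III transfers the results to discrete time. Section IV gives the non-stationary initialization. Section V works through a KF example, and Section VI concludes.

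## II. Stationary Continuous-Time Multi-State Model

### A. Problem Formulation

The actual error is a zero-mean stationary GMP, independent of the other noise sources. Its variance is at most $\sigma^2$, which we normalize to one. Its rate $\beta=1/\tau$ is an unknown constant in $[a,b]$, where $a=1/\tau_{\max}$, $b=1/\tau_{\min}$ and $r=b/a>1$.

We write PSDs as functions of $x=\omega^2$. A unit-variance GMP has PSD $S_\beta(x)=2\beta/(x+\beta^2)$. The upper envelope of these PSDs is the continuously differentiable function

$$
E(x)=\max_{a\le\beta\le b}S_\beta(x)=
\begin{cases}S_a(x),&\omega\le a,\\ 1/\omega,&a\le\omega\le b,\\ S_b(x),&\omega\ge b.\end{cases}\tag{1}
$$

An *$n$-state model* is a stationary finite-variance output of a stable time-invariant linear system with at most $n$ states, driven by white noise. The PSDs of these models are exactly the nonnegative functions

$$
\hat S(x)=\frac{N(x)}{\prod_{j=1}^n(x+\beta_j^2)},\qquad \deg N\le n-1,\tag{2}
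$$

where $D(s)=\prod_j(s+\beta_j)$ is real and $\operatorname{Re}\beta_j>0$. Complex and repeated poles are allowed.

The model is *bounding* if $\hat S\ge E$. This condition guarantees a variance bound for every linear estimator [5], and narrow-band filters show that it is necessary for such a guarantee. We want to find

$$
V_n(r)=\inf_{\hat S\ge E}V(\hat S),\qquad V(\hat S)=\frac1\pi\int_0^\infty\hat S(\omega^2)\,d\omega,\tag{3}
$$

where the infimum runs over $n$-state models. The result of [1] is $V_1(r)=\sqrt r$, attained by $\hat S_1(x)=2b/(x+ab)$.

It is convenient to set $F(\omega)=\omega\hat S(\omega^2)$. On $[a,b]$, the bounding condition becomes $F\ge1$. A GMP with variance $k$ and rate $\beta$ contributes $k\operatorname{sech}\ln(\omega/\beta)$ to $F$. The problem is invariant under a change of time unit and under the reflection $F(\omega)\mapsto F(ab/\omega)$.

### B. Derivation of the Model

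For a stable real polynomial $D$ of degree $m$, define

$$
B(s)=\prod_{j=1}^m\frac{s-\beta_j}{s+\beta_j},\quad Y=\frac{1+B}{1-B},\quad
\varphi=\frac{Y+Y^{-1}}2,\quad\psi=\frac{Y-Y^{-1}}2 .
$$

A *reactance function* is a nonzero finite sum of nonnegative multiples of $s$ and of terms $s/(s^2+x)$ with $x\ge0$. We use the following standard facts, which combine Foster's theorem with the Hermite-Biehler criterion [10], [15]. The reciprocal of a reactance function is a reactance function. The functions $Y$ above are exactly the reactance functions of degree $m$ with a pole at infinity. They are also exactly the functions

$$
Y(s)=\kappa\,s^{-\epsilon_0}\prod_{i=1}^{m-1}(s^2+x_i)^{-\epsilon_i},\qquad\epsilon_i=(-1)^{m-i},\tag{4}
$$

with $\kappa>0$ and $0=x_0<x_1<\dots<x_{m-1}$.

We call $\omega_i=\sqrt{x_i}$, $1\le i<m$, the *nodes*. They solve $B(\mathrm i\omega)^2=1$, so $\arg D(\mathrm i\omega_i)=i\pi/2$. With $h_i(s)=2s/(s^2+x_i)$, we have

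$$
\varphi=w_ms+\sum_{i=0}^{m-1}w_ih_i,\qquad\psi=w_ms+\sum_{i=0}^{m-1}\epsilon_iw_ih_i,\tag{5}
$$

where all weights are positive and $w_m=1/(2\sum_j\beta_j)$.

**Lemma 1.** *Every function (2) with $n=m$ satisfies*

$$
V(\hat S)=\frac{w_m}2\lim_{x\to\infty}x\hat S(x)+\sum_{i=0}^{m-1}w_i\hat S(x_i).\tag{6}
$$

*Proof.* For $S_\beta$ with $\operatorname{Re}\beta>0$, the left side is $1$ and the right side is $\varphi(\beta)$. The difference $\varphi-1=2B^2/(1-B^2)$ vanishes at each $\beta_j$ to at least its multiplicity. By partial fractions, $\hat S$ is a linear combination of the $S_{\beta_j}$ and their $\beta$-derivatives of order below that multiplicity. ∎

Every bounding model with denominator $D$ therefore has variance at least

$$
\Phi(Y)=w_mb+\sum_{i=0}^{m-1}w_iE(x_i).\tag{7}
$$

Note that $\Phi$ is the sum of the maxima over $s\in[a,b]$ of the individual terms of $\varphi$. Let $W$ be its infimum over all degrees $1\le m\le n$. Then $V_n\ge W$.

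The infimum $W$ is attained. To see this, write $Y$ and $1/Y$ as integrals of $S_s(x)/S_b(x)$ against atomic measures on $x\in[0,\infty]$. Their total mass is $2\varphi(b)\le2\Phi$. Along a subsequence of a minimizing sequence, the degree is constant and the atoms and masses converge. The limits are reciprocal reactance functions of degree at most $n$, and we call $Y$ the one with a pole at infinity. The values of $\Phi$ converge because $E/S_b$ is continuous on $[0,\infty]$.

To bound $W$ from below, define

$$
f(\ell)=\Big[\sum_{j\in\mathbb Z}\operatorname{sech}\big((j+\tfrac12)\ell\big)\Big]^{-1}.\tag{8}
$$

Summing the inequalities $e^{-y}\le\operatorname{sech}y\le2e^{-y}$ and $|\operatorname{sech}'y|\le2e^{-y}$, valid for $y\ge0$, gives

$$
\tfrac12\sinh(\ell/2)\le f(\ell)\le\sinh(\ell/2),\qquad0<f'(\ell)\le\cosh(\ell/2).\tag{9}
$$

The next lemma is proved in Appendix A.

**Lemma 2.** *For all $n$ and $r$, $W\ge nf(n^{-1}\ln r)$. Moreover, for all real $u$ and all $\ell>0$,*

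$$
f(\ell)\sum_{j\in\mathbb Z}\operatorname{sech}(u-j\ell)\ge1.\tag{10}
$$

Now let $Y$ minimize $\Phi$. By (4), the derivatives of $\varphi$ with respect to $\ln\kappa$ and $x_k$ are $\psi$ and $-\epsilon_k\psi/(s^2+x_k)$. The derivatives of $\Phi$ follow by expanding these in partial fractions and replacing $s$, $h_i$ and $\partial h_k/\partial x_k$ by $b$, $E(x_i)$ and $E'(x_k)$. Setting them to zero yields

$$
w_mb+\sum_{i<m}\epsilon_iw_iE(x_i)=0,\qquad Q(x_k)=0\quad(1\le k<m),\tag{11}
$$

where, with $E[\cdot,\cdot]$ denoting the divided difference,

$$
Q(x)=\frac{w_m}2E(x)-\sum_{i<m}\epsilon_iw_iE[x_i,x].
$$

Since $\psi=2B/(1-B^2)$, the value of $\psi(s)/(2s)$ at $s^2=-x$ is

$$
\Psi(x)=\frac{w_m}2+\sum_{i<m}\frac{\epsilon_iw_i}{x_i-x}=\frac{w_m}2\,\frac{\prod_j(x+\beta_j^2)}{\prod_{i<m}(x-x_i)}.
$$

Our candidate PSD is

$$
\hat S(x)=\frac1{\Psi(x)}\sum_{i<m}\frac{\epsilon_iw_iE(x_i)}{x_i-x}.\tag{12}
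$$

It has the form (2) and satisfies $\Psi\,(E-\hat S)=Q$. By (11), it matches $E$ in value and slope at every node. It also satisfies $\hat S(0)=2/a$ and $x\hat S(x)\to2b$. Lemma 1 then gives $V(\hat S)=W$. Hence the candidate is optimal whenever it is bounding, which leads to our first result.

**Theorem 1.** *Let $n\ge2$ and $r\ge2\cdot27^{n-1}$. Set $e_0=e_{2n}=\frac12$ and $e_q=1$ for $0<q<2n$. The equations*

$$
\sum_{q:\ q-p\ \mathrm{odd}}e_q\arctan\frac{z_p}{z_q}=\frac{p\pi}4,\qquad p=1,\dots,2n-1,\tag{13}
$$

$$
\sum_{q\ \mathrm{even}}e_qz_q=b,\qquad\sum_{q\ \mathrm{even}}\frac{e_q}{z_q}=\frac1a\tag{14}
$$

*have exactly one positive solution $z_0,\dots,z_{2n}$ with $z_0<z_{2n}$. Among all bounding $n$-state models, exactly one PSD has minimum variance. It is that of a sum of $n$ independent GMPs with rates and variances*

$$
\beta_j=z_{2j-1},\qquad k_j=\Big[\sum_{q\ \mathrm{even}}\frac{2e_q\beta_jz_q}{\beta_j^2+z_q^2}\Big]^{-1}.\tag{15}
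$$

*This PSD is strictly below $\hat S_1$ at every frequency $\omega>0$.*

### C. Proof of the Bound and of Its Optimality

For a minimizer $Y$, let $P=b\,\partial\Phi/\partial b$, with $Y$ held fixed. Steps 1–3 assume that $P>0.55$. Step 4 shows that this holds in the stated range of $r$.

**Step 1: Frequencies outside $(a,b)$.** Let $\nu_i=(x_i-b^2)/(x_i+b^2)$, so that $bh_i'(b)=\nu_ih_i(b)$. Since $\max(\nu_i,0)\le(1+\nu_i)/2$,

$$
P=w_mb+\sum_{i<m}w_ih_i(b)\max(\nu_i,0)\le\tfrac12\big[\varphi(b)+b\varphi'(b)\big].
$$

We have $\varphi'=\psi Y'/Y$, and the partial fraction expansion of $Y$ gives $|bY'(b)|\le Y(b)$. Hence

$$
M:=\max\{Y(b),1/Y(b)\}=\varphi(b)+|\psi(b)|\ge2P>1.1 .
$$

Put $g=E-S_b\ge0$, which vanishes on $[b^2,\infty)$. For $x\ge b^2$,

$$
Q(x)=\frac{\psi(b)}{x+b^2}+\sum_{x_i<b^2}\frac{\epsilon_iw_ig(x_i)}{x-x_i}.
$$

The first equation in (11) reads $\psi(b)+\sum_i\epsilon_iw_ig(x_i)=0$. Subtracting it from $xQ(x)$ gives

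$$
-\frac{x(x+b^2)}{b^2}Q(x)=\psi(b)-\sum_{x_i<b^2}\epsilon_iw_ih_i(b)\,\eta_i(x),\tag{16}
$$

where

$$
\eta_i(x)=\frac{g(x_i)}{S_b(x_i)}\cdot\frac{x_i}{b^2}\cdot\frac{x+b^2}{x-x_i}.
$$

Here $\eta_0=0$. For $i\ge1$ and $y=\omega_i/b<1$, the bound $E(x_i)\le1/\omega_i$ gives

$$
0\le\eta_i(x)\le\frac{(1-y)^2}{2y}\cdot y^2\cdot\frac2{1-y^2}=\frac{y(1-y)}{1+y}\le3-2\sqrt2<0.172 .
$$

The terms $w_ih_i(b)$ with a given sign $\epsilon_i$ total at most $M/2$. The sum in (16) is therefore at most $0.172\,M/2$ in magnitude. On the other hand,

$$
|\psi(b)|=(1-M^{-2})M/2>0.173\,M/2 .
$$

The right side of (16) is thus nonzero and has the sign of $\psi(b)$ for all $x\in[b^2,\infty]$.

By (11), all nodes must then lie below $b$. It follows that $P=w_mb\le Y(b)/2$, so $Y(b)>1$ and $\psi(b)>0$. Thus $Q<0<\Psi$ on $[b^2,\infty)$, which means that $\hat S>E$ there.

Every $Y(\lambda s)$ with $\lambda>0$ competes with $Y$, so $a\,\partial\Phi/\partial a+b\,\partial\Phi/\partial b=0$. The reflected minimizer, $Y(ab/s)$ or its reciprocal, therefore has the same $P$. Its candidate is the reflection of (12), because the interpolation conditions determine the numerator. Hence all nodes also lie above $a$, and $\hat S>E$ on $(0,a^2]$.

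**Step 2: All $n$ states are used.** For $0<t<b^{-2}$, the function $Y_t=(1+ts^2)/Y$ has the form (4) with degree $m+1$, and

$$
\Phi(Y_t)=\frac12\Big[\frac{1+tb^2}{Y(b)}+\frac{Y(b)}{1+tb^2}\Big]+\sum_{i<m}w_i(1-tx_i)^{-\epsilon_i}g(x_i).
$$

At $t=0$ this expression equals $\Phi(Y)$. Its derivative there is $-b^2$ times the right side of (16) at $x=\infty$, so the derivative is negative. This contradicts minimality unless $m=n$.

**Step 3: Frequencies in $[a,b]$.** By Step 1, $F(a)>1$ and $F(b)>1$. Since $F$ vanishes at $0$ and $\infty$, it equals one at some $c<a$ and some $d>b$. In addition, $F-1$ has a double zero at each node. This accounts for all $2n$ zeros of its numerator, so

$$
\prod_j(\omega^2+\beta_j^2)-\omega N(\omega^2)=U(-\omega),\qquad
U(\omega)=(\omega+c)(\omega+d)\prod_{i=1}^{n-1}(\omega+\omega_i)^2.\tag{17}
$$

Because $U(-\omega)\le0$ on $[c,d]$, we have $F\ge1$ there. The candidate is therefore bounding, and $V_n=W$.

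By (17), $\prod_j(\omega^2+\beta_j^2)$ is the even part of $U$, and $F(\mathrm iy)=\mathrm i\tan\Theta(y)$ with

$$
\Theta(y)=\arg U(\mathrm iy)=\arctan\frac yc+\arctan\frac yd+2\sum_{i=1}^{n-1}\arctan\frac y{\omega_i}.
$$

The function $\Theta$ increases from $0$ to $n\pi$. The $\beta_j$ are therefore real and distinct, with $\Theta(\beta_j)=(2j-1)\pi/2$. Comparing residues gives $\hat S=\sum_jk_jS_{\beta_j}$ with $k_j=1/(\beta_j\Theta'(\beta_j))>0$.

Set $z_0=c$, $z_{2n}=d$, $z_{2i}=\omega_i$ and $z_{2j-1}=\beta_j$. The relations just found are (15) and the odd equations in (13). The even equations are the node conditions $\arg D(\mathrm i\omega_i)=i\pi/2$. Equation (14) follows from the two highest and two lowest coefficients in (17), because $x\hat S\to2b$ and $\hat S(0)=2/a$. We also record that

$$
\sum_jk_j\beta_j=b,\qquad\sum_j\frac{k_j}{\beta_j}=\frac1a,\qquad P=\frac b{2\sum_j\beta_j}.\tag{18}
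$$

**Step 4: The condition on $P$.** Fix $a$ and regard $W$ as a function of $b$. It is continuous, since $W(b)\le W(\lambda b)\le\lambda W(b)$ for $\lambda\ge1$. By Lemma 2 and (9), $J(b)=W(b)-\frac59\ln b$ tends to infinity.

Suppose that some minimizer at $b_1$ has $P\le0.55<\frac59$. Using it as a competitor shows that $J(b)<J(b_1)$ just to the right of $b_1$. Hence $J$ attains its minimum over $[b_1,\infty)$ at some $b_2>b_1$.

If $Y$ is a minimizer at $b_2$, then $\Phi(Y)-\frac59\ln b$ also has a local minimum at $b=b_2$. Thus $P=\frac59$. Steps 1–3 apply at $b_2$, and (18) gives $\sum_j\beta_j=0.9\,b_2$. Appendix B shows that this forces $b_2/a<2\cdot27^{n-1}$. Consequently every minimizer has $P>0.55$ when $r\ge2\cdot27^{n-1}$.

**Step 5: Uniqueness and comparison.** Appendix B also proves that (13)–(14) have at most one positive solution with $z_0<z_{2n}$. If a bounding model has variance $W$, its denominator minimizes $\Phi$ and is therefore the one found above. By (6), the model equals $E$ at $x_0,\dots,x_{n-1}$, which fixes its numerator.

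Finally, by (18), the weights $ak_j/\beta_j$ sum to one, and the mean of $\beta_j^2$ under them is $ab$. For $x>0$, strict concavity of $t\mapsto t/(x+t)$ gives

$$
\hat S(x)=\frac2a\sum_j\frac{ak_j}{\beta_j}\,\frac{\beta_j^2}{x+\beta_j^2}<\frac{2b}{x+ab}=\hat S_1(x).\tag{19}
$$

This completes the proof of Theorem 1. ∎

### D. Minimum Variance for All Orders

The next result places no restriction on the size of $r$ relative to $n$.

**Theorem 2.** *Let $K_n(r)=nf\big(n^{-1}\ln(16r)\big)$, with $f$ as in (8). For all $n\ge1$ and $r>1$,*

$$
K_n(r)-\tfrac12\le V_n(r)\le K_n(r)+1.\tag{20}
$$

*An explicit bounding sum of $n$ independent GMPs has variance $K_n(r)+1$. Furthermore, $V_n(r)\ge1+\pi^{-1}\ln r$, and $V_n(r)$ tends to this value as $n\to\infty$.*

*Proof of the upper bound.* Let $\ell=n^{-1}\ln(16r)$, and take

$$
\beta_j=\sqrt{ab}\;e^{(j-(n+1)/2)\ell},\qquad k_j=f(\ell)+\tfrac12\mathbf 1_{j=1}+\tfrac12\mathbf 1_{j=n}.\tag{21}
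$$

The variance is $K_n+1$. For $u\ge0$, the inequality $\cosh(u+j\ell)\ge\cosh u\cosh j\ell$ and the definition (8) give

$$
f(\ell)\sum_{j\ge1}\operatorname{sech}(u+j\ell)\le\tfrac12\operatorname{sech}u .
$$

On $[\beta_1,\beta_n]$, the two extra halves in (21) thus cover the terms omitted from the infinite sum (10). Hence $F\ge1\ge\omega E$ there.

For $\omega\ge\beta_n$, put $y=b/\beta_n=e^{\ell/2}/4>\frac14$. By (9),

$$
k_n\ge y+\frac12-\frac1{16y}\ge\max\Big\{y,\frac{2y}{1+y^2}\Big\}.
$$

The last comparison holds because, with $t=y-\frac14$,

$$
(16y^2+8y-1)(1+y^2)-32y^2=\tfrac18+t(2-5t+24t^2)+16t^4>0.
$$

Let $\beta=y'\beta_n\le b$. On $[\beta_n^2,\infty]$, the ratio $S_\beta/S_{\beta_n}$ is monotone, with end values $2y'/(1+y'^2)$ and $y'$. Both are at most $\max\{y,2y/(1+y^2)\}$, since $y'\le y$. Hence $k_nS_{\beta_n}\ge E$ there. Reflection covers $\omega\le\beta_1$.

*Proof of the lower bound.* Suppose that a bounding $n$-state model with variance $V$ satisfies, for some $C>1$,

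$$
F(bt)+F(at/C)\ge1\qquad(1\le t\le C).\tag{22}
$$

Then $\sum_{j=0}^{m-1}F(\omega/(Cr)^j)$ defines a bounding $mn$-state model for $[a,b(Cr)^{m-1}]$, with variance $mV$. Applying Lemma 2 and letting $m\to\infty$ gives

$$
V\ge nf\big(n^{-1}\ln(Cr)\big).\tag{23}
$$

*Case 1: $r<2\cdot27^{n-1}$.* Take $C=7+4\sqrt3$, so that $\cosh(\frac12\ln C)=2$. Let $y=\cosh\ln(t/\sqrt C)\in[1,2]$. For any bounding model, the left side of (22) is at least

$$
\operatorname{sech}\ln t+\operatorname{sech}\ln(C/t)=\frac{4y}{y^2+3}\ge1 .
$$

Since $16r<32^n$, (9) shows that the right side of (23) differs from $K_n$ by at most $\ln(16/C)\cosh(\frac12\ln32)<0.41$.

*Case 2: $r\ge2\cdot27^{n-1}$.* Take the optimal model, which is $\hat S_1$ if $n=1$. Its rates lie in $[a,b]$; for $n\ge2$ this follows from (18), $P>0.55$ and reflection. Add $\frac14$ to $k_1$ and $\frac14$ to $k_n$. Because the original weights satisfy $\sum_jk_j\beta_j=b$, the modified model has

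$$
F(\omega)\ge\frac{2(b+\beta_n/4)\,\omega}{\omega^2+\beta_n^2}.
$$

The right side decreases for $\omega\ge b$ and is at least $2b/\omega$ for $\omega\ge2b$. Thus $F(bt)\ge\min(1,2/t)$ and, by reflection, $F(at/16)\ge\min(1,t/8)$. As $2/t+t/8\ge1$, (22) holds with $C=16$. Hence $V_n+\frac12\ge K_n$.

*Proof of the limit.* Integrating (1) gives $V(E)=1+\pi^{-1}\ln r$, which bounds every $V_n$ from below. The function $(1+x)E(x)$ is continuous in $y=1/(1+x)\in[0,1]$. By the Weierstrass theorem, some polynomial in $y$ lies above it and within $\varepsilon$ of it. Multiplying this polynomial by $y$ gives a bounding PSD of the form (2), with variance at most $V(E)+\varepsilon/2$. Since $V_n$ is nonincreasing in $n$, the limit follows. ∎

For fixed $n$, (8) and (20) give

$$
V_n(r)=\frac n4(16r)^{1/(2n)}+O(1)\qquad(r\to\infty).
$$

Poisson summation also gives $\ell/(\pi f(\ell))=\sum_{j\in\mathbb Z}(-1)^j\operatorname{sech}(\pi^2j/\ell)\ge1-4e^{-\pi^2/\ell}$. With $n\ge\frac12\ln(16r)$ states, the model (21) therefore has variance at most $1+1.03\,\pi^{-1}\ln(16r)$.

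### E. Closed Forms and Numerical Evaluation

Measure time in units of $\sqrt{\tau_{\min}\tau_{\max}}$, so that $b=1/a=\rho:=\sqrt r$.

**Two states.** For any $r>1$, let $\gamma=\min\{\rho-1,(\rho^2-1)/4\}$ and

$$
\beta_{1,2}=\sqrt{1+\gamma}\mp\sqrt\gamma,\qquad k_1=k_2=\frac\rho{2\sqrt{1+\gamma}},\qquad
\hat S(x)=\frac{2\rho(1+x)}{(1+x)^2+4\gamma x}.\tag{24}
$$

The inequality $\hat S\ge S_b$ reduces to $(\rho^2-1)(1+x)\ge4\gamma x$, which holds. Reflection gives $\hat S\ge S_a$. With $y=(\omega+1/\omega)/2$, the inequality $F\ge1$ reads $y^2-\rho y+\gamma\le0$. It holds at $\omega=1$ and at $\omega=b$, and hence on $[a,b]$ by convexity. The model is thus bounding. It also satisfies the first two identities in (18), so (19) applies for every $r>1$.

For $r\ge9$, its variance is $r^{1/4}$. Conversely, for any $D=s^2+ps+x_1$ we have $Y=(s^2+x_1)/(ps)$, and

$$
\Phi=\frac{b+x_1/a}{2p}+\frac{pE(x_1)}4\ge\sqrt{\frac{(x_1+ab)E(x_1)}{2a}}\ge r^{1/4},
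$$

because $E\ge S_{\sqrt{ab}}$. We conclude that

$$
V_2(r)=r^{1/4}\qquad(r\ge9).\tag{25}
$$

**Three states.** When Steps 1–3 apply, the symmetry proved in Appendix B gives $D=s^3+t^2s^2+t^2s+1$, with $t^2=\sum_j\beta_j$ and nodes $t^{\pm1}\in(a,b)$. Then $\Phi=\rho/t^2+(t-t^{-3})/2$, and stationarity in $t$ yields

$$
\sqrt r=\frac{t^3+3t^{-1}}4,\qquad V_3(r)=\frac{3t+t^{-3}}4,\qquad t>1.\tag{26}
$$

The condition $\sum_j\beta_j=0.9\,b$ of Step 4 becomes $t+3t^{-3}=40/9$. It forces $t<4.41$ and $r<467$. Hence (26) holds for all $r\ge467$.

The table lists rounded values. A dash marks a case outside the range proved for (26).

| $r$ | $V_1$ [1] | $V_2$ | $V_3$ | $\lim_nV_n$ |
|---|---|---|---|---|
| $10$ | 3.16 | 1.78 | – | 1.73 |
| $10^2$ | 10.00 | 3.16 | – | 2.47 |
| $10^3$ | 31.62 | 5.62 | 3.76 | 3.20 |
| $10^4$ | 100.00 | 10.00 | 5.52 | 3.93 |

## III. Stationary Discrete-Time Multi-State Model

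A GMP sampled at interval $\Delta t$ has coefficient $\alpha=e^{-\Delta t/\tau}$. For the normalized frequency $\vartheta\in[0,\pi]$, set $x=\tan^2(\vartheta/2)$ and $\beta=(1-\alpha)/(1+\alpha)$. The discrete-time PSD is then

$$
\frac{1-\alpha^2}{1+\alpha^2-2\alpha\cos\vartheta}=\frac{1+x}2\,S_\beta(x).
$$

More generally, consider a linear function of the state of a stable $n$-state recursion driven by white noise. Its PSD is a nonnegative polynomial in $\cos\vartheta$ of degree at most $n-1$, divided by $\prod_j(1+\alpha_j^2-2\alpha_j\cos\vartheta)$ with $|\alpha_j|<1$. The same substitution maps these PSDs one-to-one onto the functions $\frac12(1+x)\hat S(x)$, with $\hat S$ as in (2).

This map preserves pointwise order. It also preserves variance, because $d\vartheta=2\,d\omega/(1+x)$. All results of Section II therefore hold in discrete time, with

$$
a=\tanh\frac{\Delta t}{2\tau_{\max}},\qquad b=\tanh\frac{\Delta t}{2\tau_{\min}},\qquad r=\frac ba.\tag{27}
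$$

The restrictions on $r$ now refer to this ratio. Component $j$ is implemented as

$$
\xi_{j,l}=\alpha_j\xi_{j,l-1}+\sqrt{k_j(1-\alpha_j^2)}\;v_{j,l},\qquad\alpha_j=\frac{1-\beta_j}{1+\beta_j},
$$

where the $v_{j,l}$ are independent standard normal variables.

## IV. Non-Stationary Multi-State Model

In [1], the one-state model is started with a reduced variance. As $\Delta t\to0$, that initial variance tends to $2\sqrt r/(1+\sqrt r)$. We extend this limiting initialization to $n$ states.

**Theorem 3.** *Let $\hat S=\sum_jk_jS_{\beta_j}$ be bounding, with $k_j,\beta_j>0$. Put $\mathbf k=(k_1,\dots,k_n)^T$ and $V=\sum_jk_j$. Start the $n$ states at time zero with covariance*

$$
\mathbf P_0=2\operatorname{diag}(\mathbf k)-\frac{2\,\mathbf k\mathbf k^T}{1+V}.\tag{28}
$$

*Then their sum has initial variance $2V/(1+V)$. At any finite set of nonnegative times, its covariance matrix dominates that of every admissible GMP. If $\hat S\le\hat S_1$, this matrix is in turn dominated by that of the one-state model started with variance $2\sqrt r/(1+\sqrt r)$. The same statements hold for the models of Section III.*

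*Proof.* The Cauchy-Schwarz inequality gives $\mathbf k\mathbf k^T\preceq V\operatorname{diag}(\mathbf k)$, so $\mathbf P_0\succ0$. Let $R$ be the stationary autocovariance. We may assume that the times are distinct and include zero. The matrix

$$
\mathbf C_{tt'}=R(t-t')+R(t+t')=\frac2\pi\int_0^\infty\hat S(\omega^2)\cos\omega t\,\cos\omega t'\,d\omega
$$

is positive definite and increases with $\hat S$ in the semidefinite order. Propagating (28) shows that the output covariance is

$$
\mathbf C_{tt'}-\frac{2R(t)R(t')}{1+V}=\Big[\big(\mathbf C^{-1}+\tfrac12\mathbf e\mathbf e^T\big)^{-1}\Big]_{tt'},
$$

where $\mathbf e$ selects time zero and the equality is the matrix inversion lemma. This matrix also increases with $\hat S$.

For $\hat S=S_\beta$, (28) gives initial variance one, which is the actual stationary GMP. For $\hat S=\hat S_1$, it gives $2\sqrt r/(1+\sqrt r)$. Both comparisons follow. In discrete time, the integral runs over $[0,\pi]$ and the argument is unchanged. ∎

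## V. Example Kalman Filter Implementation

The models are implemented by appending $n$ states to the KF and using their sum as the error term. The covariance reported by a KF is the smallest error covariance achievable by a linear estimator under the filter's own model. It can only decrease when the modeled noise covariance decreases. By (19), replacing the stationary model of [1] by (15) or (24) therefore never increases the reported covariance of the original states, and that covariance remains a bound.

As an example, consider a position that follows a random walk and is measured continuously with an uncertain GMP error. We use the time unit of Section II-E and a random walk of unit intensity. Factor $1+\omega^2\hat S(\omega^2)=|G(\mathrm i\omega)|^2$, with $G$ stable, minimum phase and $G(0)=1$. The steady-state filter is the Wiener filter $1/G$, and it reports the variance

$$
\frac1\pi\int_{-\infty}^\infty\frac{1-\operatorname{Re}[1/G(\mathrm i\omega)]}{\omega^2}\,d\omega=G'(0).
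$$

For the one-state model this equals $\sqrt{1+2\rho}-1$. For the model (24) with $r\ge9$, it equals

$$
\sqrt{6\rho-2+2\sqrt{1+2\rho}}-2\sqrt\rho .
$$

If $\tau=\tau_{\max}$ were known, the variance would be $\rho(\sqrt{1+2/\rho}-1)$, and no valid bound can be smaller.

| $r$ | One state [1] | Two states | Known $\tau=\tau_{\max}$ |
|---|---|---|---|
| $10$ | 1.71 | 1.17 | 0.88 |
| $100$ | 3.58 | 1.87 | 0.95 |

The second state lowers the guaranteed position variance by 31% and 48%, respectively. The gain depends on the application. The two PSDs agree at $\omega=0$, so estimators that average over times much longer than $\tau_{\max}$ benefit little.

## VI. Conclusion

We studied the least variance of a stationary $n$-state model that bounds a GMP with an uncertain, fixed time constant. We determined the minimum inflation to within one for all $n$ and $r$. It falls from $\sqrt r$ to the order of $r^{1/(2n)}$ for fixed $n$, and to the order of $\ln r$ with logarithmically many states.

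We obtained the exact optimum for $r\ge2\cdot27^{n-1}$, with closed forms for two states when $r\ge9$ and for three states when $r\ge467$. In these ranges, a sum of independent GMPs is optimal among all stationary linear models of the same order. The exact optimum for narrower intervals remains open.

## Appendix A: Lower Bound from Periodic Pole Patterns

This appendix proves Lemma 2. Let $L=\ln r$.

*Reduction to an integral.* For each term $h$ of $\varphi$ in (5), we claim that $\frac1\pi\int_a^bh\,ds/s\le\max_{[a,b]}h$. This is immediate for $s$ and $1/s$. The other terms are multiples of $\operatorname{sech}\ln(s/\omega_i)$. If $\omega_i\in[a,b]$, the claim follows from $\int_{\mathbb R}\operatorname{sech}=\pi$. Otherwise it follows from $\int_y^\infty\operatorname{sech}\le2e^{-y}\le\pi\operatorname{sech}y$ for $y\ge0$. Thus

$$
\Phi\ge\frac1\pi\int_{\ln a}^{\ln b}\varphi(e^u)\,du.
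$$

Take the points $\ln|\beta_j|$, add arbitrary points if there are fewer than $n$, and repeat them with period $L$. This gives a nondecreasing sequence $\mathbf u=(u_j)_{j\in\mathbb Z}$. Define

$$
A(u)=\prod_{j\in\mathbb Z}\tanh^2\frac{u-u_j}2,\qquad\chi_{\mathbf u}=\frac{1+A}{1-A},\qquad I(\mathbf u)=\frac1\pi\int_0^L\chi_{\mathbf u}(u)\,du.
$$

On the real line $\chi_{\mathbf u}\ge1$, with equality at the $u_j$. For $s>0$, we have $|s-\beta|/|s+\beta|\ge\big|s-|\beta|\big|/(s+|\beta|)$, so $B(e^u)^2\ge A(u)$. Since $\varphi=(1+B^2)/(1-B^2)$, it follows that $\Phi\ge I(\mathbf u)$.

*Expansion of $\chi_{\mathbf u}$.* The function $A$ is meromorphic and $L$-periodic. It satisfies $A(u+\mathrm i\pi)=1/A(u)$, and $|A|<1$ for $|\operatorname{Im}u|<\pi/2$. For real $v$,

$$
A(v+\mathrm i\pi/2)=e^{-2\mathrm i\theta(v)},\qquad\theta'(v)=\sum_j\operatorname{sech}(v-u_j).
$$

The phase $\theta$ gains $n\pi$ per period. It therefore lies in $\pi\mathbb Z$ at a sequence $\mathbf v=(v_i)$ with $n$ points per period. We claim that

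$$
\chi_{\mathbf u}(u)=\sum_{i\in\mathbb Z}\mu_i\operatorname{sech}(u-v_i),\qquad\mu_i=1/\theta'(v_i).\tag{29}
$$

The two sides have the same simple poles and residues. Their difference is entire and doubly periodic, hence constant. It changes sign under $u\mapsto u+\mathrm i\pi$, so it is zero. In particular, $I(\mathbf u)=\sum_{i=1}^n\mu_i$.

*The map $\mathbf u\mapsto\mathbf v$ does not increase $I$.* Apply (29) to $\mathbf v$, and call the resulting points and weights $v_j'$ and $\mu_j'$. By periodicity and the evenness of $\operatorname{sech}$,

$$
I(\mathbf u)=\sum_{i=1}^n\mu_i\chi_{\mathbf v}(v_i)=\sum_{j=1}^n\mu_j'\chi_{\mathbf u}(v_j')\ge\sum_{j=1}^n\mu_j'=I(\mathbf v).
$$

*The map shrinks the largest gap.* Let $\delta$ be the largest gap of $\mathbf u$. For each $v$, the intervals $[v-u_j,v-u_j+\delta]$ cover the real line. Unless $\mathbf u$ is equally spaced, they overlap in positive length, and then $\theta(v+\delta)-\theta(v)>\pi$. In that case every gap of $\mathbf v$ is smaller than $\delta$.

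By compactness, $I$ has a minimizer whose largest gap is the least among all minimizers. The last two paragraphs show that it is equally spaced, with spacing $\ell=L/n$. For this pattern, the factors of $A(v+\mathrm i\pi/2)$ cancel in pairs when $v$ is a midpoint. Hence the $v_i$ are the midpoints and $\mu_i=f(\ell)$.

We conclude that $\Phi\ge nf(L/n)$. Applying (29) to an equally spaced pattern also gives (10). ∎

## Appendix B: Properties of the Parameter Equations

*1) Uniqueness and symmetry.* Let $t_p=\ln z_p$ and $\operatorname{gd}y=2\arctan e^y-\pi/2$. This function is odd and increasing. The $e_q$ of either parity sum to $n$, so (13) becomes

$$
\sum_{q-p\ \mathrm{odd}}e_q\operatorname{gd}(t_p-t_q)=(p-n)\pi/2.\tag{30}
$$

Suppose that two solutions $t$ and $t'$ have the same end values, and that $t_p-t_p'$ has a positive maximum at $p$. Comparing equation $p$ for the two solutions shows that the maximum is attained at every index of the opposite parity. Repeating this once if necessary, it is attained at index $0$, which is a contradiction. The end values therefore determine the solution.

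Rescale so that $t_0=-t_{2n}$. Since $(-t_{2n-p})_p$ also solves (30), we have $t_{2n-p}=-t_p$. Equation (14) then gives $ab=1$ and $b=\sum_{q\ \mathrm{even}}e_q\cosh t_q$. It remains to show that $b$ increases strictly with $t_{2n}>0$.

Pair index $q$ with $2n-q$ in (30). The left side becomes a positive combination of terms $H(t_p,t_q)$ with $q>n$, and possibly $\operatorname{gd}t_p$, where

$$
H(y,y')=\operatorname{gd}(y-y')+\operatorname{gd}(y+y').
$$

All these terms are odd and increasing in $t_p$, so $t_p>0$ for $p>n$. For positive arguments, $H$ decreases in $y'$, and $H(y+\delta,y'+\delta)>H(y,y')$ for $\delta>0$.

Let $t_{2n}<t_{2n}'$, and suppose that $\delta=\max_{p>n}(t_p-t_p')>0$. At a maximizing index $p<2n$,

$$
H(t_p,t_q)\ge H(t_p'+\delta,t_q'+\delta)>H(t_p',t_q')\qquad(q>n),
$$

and $\operatorname{gd}t_p>\operatorname{gd}t_p'$. This contradicts (30). Hence $t_p\le t_p'$ for all $p>n$, and $b<b'$.

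*2) The estimate used in Step 4.* Consider a solution produced by Steps 1–3 with $n\ge2$, $b=1$ and $\sum_j\beta_j=0.9$. The coefficient of $\omega^{2n-2}$ in (17), together with (14), gives

$$
\sum_j\beta_j^2=2-\tfrac12(c^2+d^2)-\sum_ix_i .
$$

The coefficient of $s^{n-2}$ in the numerator of $Y$ gives $\sum_{j<l}\beta_j\beta_l=x_{n-1}+x_{n-3}+\cdots$. Combining the two identities, we get

$$
c^2+d^2=2.38+2X,\qquad X=x_{n-1}-x_{n-2}+\cdots\in[0,x_{n-1}].
$$

By (14), $c/2+\omega_{n-1}\le1-d/2$. Since $c<\omega_{n-1}$ and $d>1$, we obtain $c<\frac13$, $d<2$ and

$$
2.38-\tfrac19<d^2\le2.38+2(1-d/2)^2 .
$$

Therefore $1.5<d<1.58$.

For $0\le p<2n$, define

$$
T_p=\sum_{\substack{l\le p<q\\ q-l\ \mathrm{odd}}}e_le_q\arctan\frac{z_l}{z_q}.
$$

The $e_l$ with $l<p$ and $p-l$ odd sum to $p/2$. Using $\arctan y+\arctan(1/y)=\pi/2$, equation $p$ of (13) thus says that $T_p=T_{p-1}$. The common value is $T=\frac12\sum_j\arctan(\beta_j/d)$. Since $\arctan$ is subadditive on $[0,\infty)$,

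$$
0.2588<\tfrac12\arctan\frac{0.9}{1.58}\le T\le\frac{0.45}d<0.3 .
$$

Let $y_p=e_pe_{p+1}z_p/z_{p+1}$. For $1\le p\le2n-2$, we have $y_p\le\tan T<0.31$. By symmetry, $y_0=y_{2n-1}=\beta_n/(2d)<0.3$.

Each term of $T_p$ is at most $y_l\cdots y_{q-1}$, and at most $2j+1$ terms have $q-l=2j+1$. Hence

$$
T\le y_p\sum_{j\ge0}(2j+1)(0.31)^{2j}<1.342\,y_p,
$$

so $y_p>0.1928$. It follows that $(0.31)^{-2}<\beta_{j+1}/\beta_j<27$.

The lower bound on this ratio gives $b=\sum_j\beta_j/0.9<1.23\,\beta_n$, and symmetry gives $a>\beta_1/1.23$. Therefore $r<1.23^2\cdot27^{n-1}<2\cdot27^{n-1}$. ∎

## References

[1] O. García Crespillo, M. Joerger, and S. Langel, "Tight bounds for uncertain time-correlated errors with Gauss-Markov structure," arXiv:2009.09495, 2020.

[2] O. García Crespillo, S. Langel, and M. Joerger, "Tight bounds for uncertain time-correlated errors with Gauss-Markov structure in Kalman filtering," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 59, 2023.

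[3] V. A. Tupysev, O. A. Stepanov, A. V. Loparev, and Y. A. Litvinenko, "Guaranteed estimation in the problems of navigation information processing," in *Proc. IEEE CCA/ISIC*, 2009, pp. 1672–1677.

[4] S. Langel, O. García Crespillo, and M. Joerger, "Overbounding the effect of uncertain Gauss-Markov noise in Kalman filtering," *NAVIGATION*, vol. 68, no. 2, pp. 259–276, 2021.

[5] S. Langel, O. García Crespillo, and M. Joerger, "A new approach for modeling correlated Gaussian errors using frequency domain overbounding," in *Proc. IEEE/ION PLANS*, 2020, pp. 868–876.

[6] S. Langel, O. García Crespillo, and M. Joerger, "Frequency-domain modeling of correlated Gaussian noise in Kalman filtering," *IEEE Trans. Aerosp. Electron. Syst.*, 2024.

[7] S. Jada and M. Joerger, "Measurement error time-correlation modeling for safety-critical navigation," *NAVIGATION*, vol. 72, no. 4, 2025, doi:10.33012/navi.721.

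[8] "High-integrity modeling of nonstationary noise processes for GNSS/INS integration," *NAVIGATION*, vol. 73, 2026, doi:10.33012/navi.729.

[9] M. S. Keshner, "1/f noise," *Proc. IEEE*, vol. 70, pp. 212–218, 1982.

[10] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, pp. 259–267, 1924.

[11] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Analyse Math.*, vol. 25, pp. 169–191, 1972.

[12] R. Bojanic and R. DeVore, "On polynomials of best one sided approximation," *Enseign. Math.*, vol. 12, pp. 139–164, 1966.

[13] A. Pinkus, "On n-widths of periodic functions," *J. Analyse Math.*, vol. 35, pp. 209–235, 1979.

[14] K. Yu. Osipenko, "Exact n-widths of Hardy-Sobolev classes," *Constr. Approx.*, vol. 13, pp. 17–27, 1997.

[15] E. A. Guillemin, *Synthesis of Passive Networks*. New York: Wiley, 1957.
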